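\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}[1]{\Pr\left\{#1\right\}}
\newcommand{\PPst}[2]{\Pr\left\{#1 \,\middle|\, #2\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[#1 \,\middle|\, #2\right]}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\nulls}{\mathcal{H}_0}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\kh}{\widehat{k}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\simes}{\mathrm{Simes}}
\newcommand{\fdr}{\mathrm{FDR}}

\title{A Short Proof of False Discovery Rate Control for the p-filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

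\begin{abstract}
The p-filter of Ramdas, Barber, Wainwright and Jordan controls a weighted false discovery rate (FDR) in several partitions at once, under four different sets of assumptions. We give a self-contained proof of this theorem in a little over a page. All four parts follow from one comparison: the expected share of a null group among the discoveries is at most $\alpha$ times its expected share in a reference set. The proof uses one elementary lemma, with no inverse-moment calculation and no limiting argument. It also sharpens the bound for adaptive layers, and shows how to make adaptivity valid when groups overlap.
\end{abstract}

\section{Introduction}

Since the work of Benjamini and Hochberg~\cite{BH95}, FDR procedures have been extended to use many kinds of side information, including weights, groups, and knowledge about dependence. Ramdas, Barber, Wainwright and Jordan~\cite{RBWJ}, building on Barber and Ramdas~\cite{BR17}, combined these extensions in one algorithm, the p-filter. Their main result \cite[Theorem~3.1]{RBWJ} gives FDR control in every partition, for (a) independent $p$-values with adaptivity, (b) positively dependent $p$-values, (c) arbitrarily dependent $p$-values with reshaping, and (d) independent groups with both reshaping and adaptivity.

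Theirs is the only proof of the full theorem that we know of. It rests on a super-uniformity lemma imported largely from Blanchard and Roquain~\cite{BR08}, a second such lemma for groups, and a weighted inverse binomial lemma proved by a three-case argument. The four parts are then treated in turn. Here we derive all four from one lemma and one chain of inequalities, without appeal to any earlier result on multiple testing.

\medskip\noindent
\textbf{Organization.} Section~\ref{sec:example} illustrates the idea and separates what is new from what is borrowed. Section~\ref{sec:setup} recalls the algorithm and states the theorem, and Section~\ref{sec:lemma} states the lemma. The whole proof is in Sections~\ref{sec:proof}--\ref{sec:prop-proof}. Extensions and further related work appear in Section~\ref{sec:disc}.

\section{An example, and the contributions of this note}\label{sec:example}

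Take $n$ independent $p$-values, with nulls $\nulls$ and with no weights or groups. The Benjamini--Hochberg (BH) procedure has FDR at most $\alpha|\nulls|/n$, which is $\alpha$ times the fraction of nulls in the set $B=[n]$. The adaptive procedure of Storey, Taylor and Siegmund~\cite{STS04} obeys the same rule, in expectation, with $B=\{i:P_i>\lambda\}$.

To see why, let $\theta=1$ for the first procedure and $\theta=1-\lambda$ for the second. In both, the threshold for $P_i$ is at most $\alpha\theta/|B\cup\{i\}|$ times the number of discoveries. So a null $i$ should contribute at most $\alpha\theta/|B\cup\{i\}|$ to the FDR. It also belongs to $B$ with probability at least $\theta$, and then makes up a fraction $1/|B\cup\{i\}|$ of $B$. These fractions add up to at most one, whatever the distribution of $|B|$ may be.

\subsection*{Contributions}

\begin{enumerate}
\item \textbf{One inequality for four cases.} The reasoning above extends to the full p-filter. Adaptive and non-adaptive layers differ only in the choice of $(B,\theta)$, so the single display~\eqref{eq:main} replaces four calculations and the inverse binomial lemma.

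\item \textbf{One finite lemma.} We work with the total rejected weight and condition on one scalar. Both take finitely many values. We therefore never need super-uniformity for general real-valued thresholds, which is proved in~\cite{BR08} by discretizing and passing to a limit.

\item \textbf{A stronger conclusion.} In adaptive layers, the bound~\eqref{eq:bound} refines the bound $\alpha$. With one constant changed, the same proof permits adaptivity for overlapping groups, where the original estimator can fail.
\end{enumerate}

The individual devices are known, and our contribution is the reduction of the whole theorem to them. The closest work on adaptivity is that of Zhao and Zhou~\cite{ZZ24} and Ignatiadis, Wang and Ramdas~\cite{IWR26}. They use the leave-one-out denominator that we call $D_g$, and observe that it is easier to bound a sum of inverse moments over the nulls than to bound each one. The latter paper notes that this recovers the weighted adaptive BH procedure of~\cite{RBWJ}. Those results concern a single BH-type layer. They do not give part~(a), where the rejections depend, through the other layers, on the individual $p$-values inside a group. The remaining devices are credited where they appear.

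\section{FDR control for multiple partitions}\label{sec:setup}

We use the setting of~\cite{RBWJ}. Vectors are ordered coordinatewise, and $0/0=0$.

\subsection{Distributional assumptions}

Let $P\in[0,1]^n$ be the base $p$-values and $\nulls\subseteq[n]$ the nulls. Each null $P_i$ is \emph{super-uniform}, meaning that $\PP{P_i\le t}\le t$ for all $t\ge0$. We write $P_A$ and $P_{-A}$ for the coordinates inside and outside a set $A$.

The base $p$-values are called \emph{independent} if the nulls are mutually independent and independent of the non-nulls. The vector $P$ is \emph{PRDS at $i$} if, for every nondecreasing set $\mathcal D$, the map $t\mapsto\PPst{P\in\mathcal D}{P_i\le t}$ is nondecreasing wherever it is defined. It is \emph{PRDS} if this holds at every null $i$.

If $P_i$ is independent of $P_{-i}$, then $P$ is PRDS at $i$. Indeed, for fixed $P_{-i}$ the section of $\mathcal D$ is an upper interval $U$, and $\PPst{P_i\notin U}{P_i\le t}=\min\{1,\PP{P_i\notin U}/\PP{P_i\le t}\}$ is nonincreasing in $t$.

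\subsection{Specifying the algorithm}

Layer $m\in[M]$ consists of nonempty groups $A^{(m)}_g\subseteq[n]$, for $g\in[G^{(m)}]$. They may overlap and need not cover $[n]$. The null groups are $\nulls^{(m)}=\{g:A^{(m)}_g\subseteq\nulls\}$. The layer has a level $\alpha^{(m)}>0$, positive penalty weights $u^{(m)}_g$, and positive prior weights $w^{(m)}_g$. For a set $C$ of groups, put
\[
a^{(m)}(C)=\sum_{g\in C}u^{(m)}_gw^{(m)}_g,
\qquad\text{with the normalization}\qquad a^{(m)}\big([G^{(m)}]\big)=G^{(m)}.
\]
Each group has a $p$-value $P^{(m)}_g$. One choice is the weighted Simes $p$-value
\[
\simes(P_A)=\min_{1\le j\le|A|}\frac{Q_{(j)}}{j},
\]
where $Q_{(1)}\le Q_{(2)}\le\cdots$ are the ordered values of $P_i/v_i$, $i\in A$, for fixed $v_i>0$ with $\sum_{i\in A}v_i=1$. (The within-group weights of~\cite{RBWJ} are $|A|v_i$.)

Each layer has two options.
\begin{itemize}
\item \emph{Reshaping.} With reshaping, $\gamma^{(m)}$ is a reshaping function, that is, $\gamma^{(m)}(k)=\int_{[0,k]}x\,d\nu(x)$ for a probability measure $\nu$ on $[0,\infty)$. Without it, $\gamma^{(m)}(k)=k$.
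\item \emph{Adaptivity.} With adaptivity, we fix $\lambda^{(m)}\in(0,1)$ and set
\begin{equation}\label{eq:pihat}
B^{(m)}=\{g:P^{(m)}_g>\lambda^{(m)}\},\qquad
\pih^{(m)}=\frac{\max_g u^{(m)}_gw^{(m)}_g+a^{(m)}(B^{(m)})}{G^{(m)}(1-\lambda^{(m)})}.
\end{equation}
Without it, $\pih^{(m)}=\lambda^{(m)}=1$ and $B^{(m)}=[G^{(m)}]$. We call $B^{(m)}$ the \emph{reference set}.
\end{itemize}

Given $\vec k\in\prod_m[0,G^{(m)}]$, group $g$ of layer $m$ \emph{passes} if
\begin{equation}\label{eq:pass}
P^{(m)}_g\le\min\left\{\frac{\alpha^{(m)}w^{(m)}_g\gamma^{(m)}(k^{(m)})}{G^{(m)}\pih^{(m)}},\ \lambda^{(m)}\right\}.
\end{equation}
Hypothesis $i$ is rejected if, in each layer whose groups cover $i$, some group containing $i$ passes (weak internal consistency). Alternatively, one may require that all such groups pass (strong internal consistency). The set $\Sh^{(m)}(\vec k)$ consists of the groups of layer $m$ that pass and contain a rejected hypothesis. Its weight is
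\[
R^{(m)}(\vec k)=\sum_{g\in\Sh^{(m)}(\vec k)}u^{(m)}_g.
\]
Call $\vec k$ \emph{feasible} if $k^{(m)}\le R^{(m)}(\vec k)$ for all $m$; the zero vector always is. Let $\kh$ be the coordinatewise supremum of the feasible vectors. The p-filter rejects the groups $\Sh^{(m)}(\kh)$, and
\[
\fdr^{(m)}_u=\EE{\frac{\sum_{g\in\nulls^{(m)}}u^{(m)}_g\One{g\in\Sh^{(m)}(\kh)}}{R^{(m)}(\kh)}}.
\]

\subsection{Theoretical guarantees}

We need two deterministic facts, proved in Section~\ref{sec:prop-proof}. The first shows that the supremum is attained, so that $\kh$ is the vector defined in~\cite{RBWJ}.

\begin{proposition}\label{prop:mono}
For every $m$, we have $\kh^{(m)}\le R^{(m)}(\kh)$. If all group $p$-values are Simes $p$-values, then $R^{(m)}(\kh)$ is a nonincreasing function of $P$.
\end{proposition}

\begin{thm}\label{thm:main}
Let $m$ be any layer for which one of the following holds.
\begin{enumerate}
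\item[(a)] The base $p$-values are independent and all group $p$-values are Simes $p$-values. Layer $m$ has disjoint groups, and uses adaptivity without reshaping.
\item[(b)] The base $p$-values are PRDS and all group $p$-values are Simes $p$-values. Layer $m$ uses neither adaptivity nor reshaping.
\item[(c)] Each null $P^{(m)}_g$ is super-uniform. Layer $m$ uses reshaping without adaptivity.
\item[(d)] Each null $P^{(m)}_g$ is super-uniform and independent of $(P^{(m)}_h)_{h\ne g}$. Layer $m$ uses both reshaping and adaptivity.
\end{enumerate}
Then, whichever options the other layers use,
\begin{equation}\label{eq:bound}
\fdr^{(m)}_u\le\alpha^{(m)}\,\EE{\frac{a^{(m)}\big(B^{(m)}\cap\nulls^{(m)}\big)}{a^{(m)}\big(B^{(m)}\big)}}\le\alpha^{(m)}.
\end{equation}
In cases (b) and (c), the middle term equals $\alpha^{(m)}\sum_{g\in\nulls^{(m)}}u^{(m)}_gw^{(m)}_g/G^{(m)}$.
\end{thm}

\paragraph{Independent groups in adaptive layers.}
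Parts (a) and (d) spell out a standing convention of~\cite{RBWJ}. That paper offers adaptivity only for layers with independent group $p$-values (its Section~2, item~6). Its proof of (a) and (d) takes the groups to be disjoint, since it treats the other group $p$-values as functions of $P_{-A^{(m)}_g}$. Appendix~\ref{app} extends (a) to the degenerate case in which groups overlap and their Simes $p$-values are nevertheless independent.

The convention cannot be dropped. Take $21$ independent uniform nulls and one layer with groups $A_g=\{g,21\}$, $g\in[20]$. Use unit weights, unweighted Simes $p$-values, $\alpha=1/10$ and $\lambda=1/2$. If $P_{21}\le1/4$, then every group $p$-value is at most $1/2$, so $G\pih=2$ and the threshold~\eqref{eq:pass} at $k=20$ is $1/2$. All groups are then rejected, and hence $\fdr\ge1/4>\alpha$. The same happens under reshaping with $\nu$ the point mass at $10$, although each $P_{A_g}$ is independent of $P_{-A_g}$. This is an instance of the known failure of Storey's estimator under strong dependence~\cite{BR09}. Section~\ref{sec:disc} gives a remedy.

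\section{One lemma}\label{sec:lemma}

If $Y$ is super-uniform, then $\EE{\One{Y\le cr}/r}\le c$ for all constants $c,r>0$. The lemma gives two situations in which $r$ may be random.

\begin{lemma}\label{lem:su}
Let $c>0$, and let $R\ge0$ be a random variable with finitely many values. Then
\begin{equation}\label{eq:su}
\EE{\frac{\One{R>0,\ Y\le c\,\gamma(R)}}{R}}\le c
\end{equation}
in each of the following situations.
\begin{enumerate}
\item[(i)] $\gamma$ is a reshaping function and $Y$ is super-uniform.
\item[(ii)] $\gamma$ is the identity, $Y=\simes(P_A)$, and $R$ is a nonincreasing function of $P$. For each $i\in A$, the variable $P_i$ is super-uniform and $P$ is PRDS at $i$.
\end{enumerate}
\end{lemma}

Taking $R\equiv1$ shows that $Y$ is super-uniform in situation (ii) too. Inequality~\eqref{eq:su} is the dependency control condition of~\cite{BR08}, and the lemma is a finite special case of \cite[Lemma~2]{RBWJ}. We prove it from scratch in Section~\ref{sec:lemma-proof}.

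\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix the layer $m$ and drop its superscript, writing $Y_g=P^{(m)}_g$, $\Sh=\Sh^{(m)}(\kh)$ and $R=R^{(m)}(\kh)$. Let $\theta=1-\lambda$ if the layer is adaptive, and $\theta=1$ otherwise. Fix a null group $g$ and set $D_g=a(B\cup\{g\})>0$. Both $R$ and $D_g$ are subset sums of fixed weights, so they take finitely many values. By the definition of $\pih$,
\begin{equation}\label{eq:sandwich}
a(B)\le D_g\le\theta G\pih.
\end{equation}
Since $\gamma$ is nondecreasing, \eqref{eq:pass} and Proposition~\ref{prop:mono} now show that
\begin{equation}\label{eq:reject}
g\in\Sh\quad\Longrightarrow\quad R>0\ \text{ and }\ Y_g\le\frac{\alpha\theta w_g}{D_g}\,\gamma(R).
\end{equation}

The hypotheses of Lemma~\ref{lem:su} hold for $(Y_g,R)$ conditionally on $D_g$. We use situation (i) in cases (c) and (d). We use situation (ii) in cases (a) and (b), where $R$ is nonincreasing by Proposition~\ref{prop:mono}. The conditioning is harmless for the following reasons.
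\begin{itemize}
\item In (b) and (c), $D_g=G$ is constant.
\item In (d), $D_g$ is a function of $(Y_h)_{h\ne g}$, so it is independent of $Y_g$.
\item In (a), $D_g$ is a function of $P_{-A_g}$. Given $D_g$, each $P_i$ with $i\in A_g$ therefore keeps its law and remains independent of $P_{-i}$, so $P$ is PRDS at $i$.
\end{itemize}
In particular, $Y_g$ is super-uniform given $D_g$. Hence $\PPst{g\in B}{D_g}\ge\theta$, an inequality that is trivial for a non-adaptive layer. We now apply, in order, the lemma together with~\eqref{eq:reject}, this inequality, and~\eqref{eq:sandwich}:
\begin{equation}\label{eq:main}
\begin{aligned}
\EEst{\frac{u_g\One{g\in\Sh}}{R}}{D_g}
&\le\frac{\alpha u_gw_g}{D_g}\,\theta
\ \le\ \frac{\alpha u_gw_g}{D_g}\,\PPst{g\in B}{D_g}\\
&\le\alpha\,\EEst{\frac{u_gw_g\One{g\in B}}{a(B)}}{D_g}.
\end{aligned}
\end{equation}
Taking expectations and summing over the null groups gives~\eqref{eq:bound}. \qed

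\section{Proof of the supporting lemma}\label{sec:lemma-proof}

\paragraph{Situation (i).}
This calculation is due to Blanchard and Roquain~\cite{BR08}. On the event in~\eqref{eq:su}, we have $1/R=\int_R^\infty z^{-2}\,dz$, and $Y\le c\gamma(z)$ for all $z\ge R$. By Tonelli's theorem, the left side of~\eqref{eq:su} is therefore at most
\[
\int_0^\infty\frac{\PP{Y\le c\gamma(z)}}{z^2}\,dz
\le c\int_0^\infty\frac{\gamma(z)}{z^2}\,dz
=c\int_{(0,\infty)}x\int_x^\infty\frac{dz}{z^2}\,d\nu(x)\le c.
\]

\paragraph{Situation (ii).}
We run BH inside the group, as in~\cite{BR17,RBWJ}, and finish with the telescoping sum of~\cite{BY01,FDR09}; see also~\cite{Wang22}. Define
\[
N(t)=\#\{i\in A:P_i\le v_it\},\qquad
J=\max\big\{j\in\{0,\dots,|A|\}:N(cjR)\ge j\big\},\qquad
T=cJR.
\]
Lowering $P$ can only raise $R$ and $N$, and hence $J$ and $T$. So $T$ is a nonincreasing function of $P$ with finitely many values. If $R>0$ and $Y\le cR$, then $J\ge1$ by the definition of the Simes $p$-value, so $T>0$ and $1/R=cJ/T\le cN(T)/T$. The left side of~\eqref{eq:su} is thus at most
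\[
c\sum_{i\in A}\sum_{t}\frac{\PP{T=t,\ P_i\le v_it}}{t}
\ \le\ c\sum_{i\in A}v_i\sum_{t}\PPst{T=t}{P_i\le v_it},
\]
by super-uniformity. For each $i$, the inner sums run over the positive values $t_1<\dots<t_q$ of $T$ with $\PP{P_i\le v_it}>0$; other values contribute nothing.

Fix $i$, and let $F_0=0$ and $F_\ell=\PPst{T\le t_\ell}{P_i\le v_it_\ell}$. For $\ell\ge2$, the set $\{T\le t_{\ell-1}\}$ is nondecreasing in $P$, so PRDS gives $\PPst{T\le t_{\ell-1}}{P_i\le v_it_\ell}\ge F_{\ell-1}$. Hence, for every $\ell\ge1$,
\[
\PPst{T=t_\ell}{P_i\le v_it_\ell}\le F_\ell-F_{\ell-1}.
\]
These terms sum to at most one. Since $\sum_iv_i=1$, the lemma follows. \qed

\section{Proof of the proposition}\label{sec:prop-proof}

This is the usual Knaster--Tarski argument, as in~\cite{BR17,RBWJ}. Under either form of internal consistency, letting more groups pass can only enlarge each $\Sh^{(m)}$. So $R^{(m)}(\vec k)$ is nondecreasing in $\vec k$. Every feasible $\vec k$ then satisfies $k^{(m)}\le R^{(m)}(\vec k)\le R^{(m)}(\kh)$, and taking the supremum proves the first claim.

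With Simes $p$-values, lowering $P$ can only lower each $P^{(m)}_g$ and each $\pih^{(m)}$. By~\eqref{eq:pass}, it can only raise each function $R^{(m)}(\cdot)$. Feasible vectors therefore stay feasible, so neither $\kh$ nor $R^{(m)}(\kh)$ can decrease. \qed

\section{Discussion and extensions}\label{sec:disc}

Section~\ref{sec:proof} needs only that $D_g$ satisfies~\eqref{eq:sandwich} and that conditioning on it preserves the hypotheses of the lemma. This suggests how to adapt when groups overlap. Let $\mathcal N_g=\{h:A_h\cap A_g\ne\emptyset\}$, and replace $\max_gu_gw_g$ in~\eqref{eq:pihat} by $\max_ga(\mathcal N_g)$. For disjoint groups this changes nothing. In general, $D_g=a(B\cup\mathcal N_g)$ satisfies~\eqref{eq:sandwich}, and it is a function of $P_{-A_g}$ whenever each $Y_h$ is a function of $P_{A_h}$. The proof then applies unchanged. With this estimator, part (a) holds for arbitrary overlaps. So does part (d), if each $Y_h$ is a function of $P_{A_h}$ and its independence condition is replaced by independence of $P_{A_g}$ from $P_{-A_g}$ for each null $g$. Inflating the additive constant in Storey's estimator to allow for block dependence goes back to Guo and Sarkar~\cite{GS16} and Heesen and Janssen~\cite{HJ14}.

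The proof never uses the cap $\lambda^{(m)}$ in~\eqref{eq:pass}, so the cap may be removed, as is known for Storey's procedure~\cite{BKY06}. Internal consistency enters only through the monotonicity in Section~\ref{sec:prop-proof}, so the other monotone rules mentioned in~\cite{RBWJ} are covered as well.

Two further lines of work are related. Bogomolov~\cite{Bog21} extends group-level super-uniformity to partial conjunction $p$-values, building on the lemmas of~\cite{RBWJ}. The e-filter~\cite{WR22,GaS23} is a multilayer procedure whose validity has a very short proof. It takes valid e-values as its input, however, and so does not by itself yield the statements about Simes $p$-values or adaptivity.

\appendix

\section{Overlapping groups with independent Simes $p$-values}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}, and treats a case that the proof in~\cite{RBWJ} does not address. We show that part (a), with the original estimator~\eqref{eq:pihat}, remains true if disjointness is weakened to independence of each null $Y_g$ from $(Y_h)_{h\ne g}$. We use Harris's inequality~\cite{Har60}: two bounded nondecreasing functions of independent real random variables have nonnegative covariance.

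Fix a null group $g$. Then $Y_g$ and $D_g$ are independent, bounded, nondecreasing functions of $P$. For $i\in A_g$, define the nondecreasing functions $y(P_i)=\EEst{Y_g}{P_i}$ and $d(P_i)=\EEst{D_g}{P_i}$. Apply Harris's inequality conditionally on $P_i$ and the non-null $p$-values. As $Y_g$ does not involve the non-nulls, we obtain
\[
0=\operatorname{Cov}(Y_g,D_g)\ge\operatorname{Cov}\big(y(P_i),d(P_i)\big).
\]
Two nondecreasing functions of one real random variable have positive covariance unless one of them is almost surely constant. Let $P'$ be an independent copy of $P$. If $y(P_i)$ is constant, then replacing $P_i$ by $P_i'$ almost surely leaves $Y_g$ unchanged, since by monotonicity the mean absolute change is $\mathbb E|y(P_i)-y(P_i')|=0$. The same holds for $d$ and $D_g$.

We can therefore split $A_g$ into a set $I$ of coordinates that do not affect $Y_g$ and a set $K$ of coordinates that do not affect $D_g$. Replacing coordinates one at a time shows that, almost surely, $Y_g=\simes(P'_I,P_K)$ and $D_g$ is a function of $P_{-K}$. Consider the enlarged vector $(P,P'_I)$, of which $R$ is still a nonincreasing function. Given $D_g$, each entry of $(P'_I,P_K)$ is super-uniform and independent of all other entries of the enlarged vector. So Lemma~\ref{lem:su}(ii) applies conditionally on $D_g$, and~\eqref{eq:main} follows as before. \qed

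\end{document}
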